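# GENERALIZED REGRESSION ESTIMATORS WITH POLYNOMIAL COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Survey regression models often become high dimensional when powers and interactions of a few variables are added. We determine how high the degree can be before the generalized regression estimator loses its efficiency. We assume a correct linear model with i.i.d. errors, a fixed number of base variables, and a design with weakly dependent selections and inclusion probabilities within a factor $n^{o(1)}$ of $n/N$. For variables with Weibull-type tails and $N=n^{a+o(1)}$, $a>1$, the critical degree is $\kappa^*\log n$, with an explicit $\kappa^*$. Below it, the estimator is asymptotically equivalent to the one using the true regression parameter. Above it, the conditional mean squared error is inflated by a power of $n$, whose exponent we find. The constant does not depend on the number of base variables or on the interactions included. For normal variables and $a\ge1.47$ it is $1.7956$, so efficiency persists after the sample Gram matrix degenerates and after nonnegative calibration weights cease to exist. We also obtain the sharp critical degree for one lognormal variable, of order $(\log n)^{1/2}$, and for one centered normal or gamma variable under simple random sampling with a fixed sampling fraction, of order $(\log n)^{3/2}(\log\log n)^{-1/2}$.

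*Key words and phrases:* Asymptotic efficiency, calibration, extrapolation, high dimension, model-assisted, survey sampling, weighted polynomials.

## 1. Introduction

When the population totals of some covariates are known, the generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976) can be much more precise than the estimator of Horvitz and Thompson (1952). With a fixed number of covariates, estimating the regression parameter costs nothing asymptotically. The GREG estimator then behaves like its oracle version, which uses the true parameter.

Ta, Shao, Li and Wang (2020) extended this property to a diverging number $p$ of covariates. Under a correct linear model, they showed that the GREG estimator based on the weighted least squares estimator (WLSE) matches the oracle when $p/n\to0$, where $n$ is the sample size. Other high-dimensional results appear in Cardot, Goga and Shehzad (2017), Chauvet and Goga (2022), and Dagdoug, Goga and Haziza (2023). Variance estimation is treated in Eustache, Dagdoug and Haziza (2025) and Bouhadra and Dagdoug (2026).

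One motivation given by Ta et al. (2020), following McConville et al. (2017), is that polynomial terms and interactions turn a moderate number of covariates into a large one. Their theorem, however, assumes that the standardized covariates have i.i.d. components, or that their quadratic forms concentrate. The successive powers of one variable are not of this kind. This raises a question: up to what degree $k$ can polynomial terms be added without loss of efficiency?

The closest results come from Monte Carlo theory. Glasserman and Yu (2004) studied regression coefficients computed with the true Gram matrix, and found that their worst-case mean squared error allows degrees of order $\log n$ for a normal variable and $(\log n)^{1/2}$ for a lognormal one. Portier and Segers (2019) proved oracle equivalence for least squares control variates, an infinite-population analogue of the GREG estimator, with general integrands. Their leverage condition excludes unbounded polynomials. Its relaxed form requires the fourth moment $9^{k+o(k)}$ of the normalized Hermite polynomial to be $o(n)$, and so stops at $k\approx0.455\log n$. That analysis, like the one of Cohen, Davenport and Leviatan (2013), relies on the sample Gram matrix being close to its expectation. To our knowledge, the degree at which the GREG estimator actually fails has not been determined for an unbounded variable.

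We determine this degree, including its leading constant, under a correct linear model and the design conditions of Section 2. For a fixed number of variables with Weibull-type tails and a population of size $N=n^{a+o(1)}$, $a>1$, it is $\kappa^*\log n$. The estimator can therefore be far worse than the Horvitz–Thompson estimator with only logarithmically many covariates. On the other hand, for normal variables $\kappa^*\ge1.795$, whereas the Gram matrix degenerates once $k/\log n$ exceeds $1/2$. Thus, no argument based on concentration of that matrix can reach the threshold. The constant also depends on the population size: a smaller population tolerates a higher degree.

Section 2 contains these results. Section 3 treats one lognormal variable and, under simple random sampling, one variable with $a=1$. Section 4 gives examples. All proofs are in the Supplementary Material at the end of the paper. Our estimates for weighted polynomials use classical ideas from potential theory (Mhaskar and Saff (1985); Saff and Totik (1997)).

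## 2. The Generalized Regression Estimator with Polynomial Terms

Each unit $i$ of the population $U=\{1,\dots,N\}$ has a vector $z_i\in R^d$ of base variables, where $d$ is fixed. The covariate $x_i=x(z_i)$ consists of $p$ distinct monomials in the components of $z_i$, of degrees between $1$ and $k$. We require only that these include the even powers, up to degree $k$, of the first component $z_i^{(1)}$. For example, $x_i$ may contain the first $k$ powers of one variable, or all $\binom{d+k}{d}-1$ powers and interactions. We assume that

$$y_i=\mu+\beta^Tx_i+\epsilon_i,\qquad i\in U. \tag{2.1}$$

Here the $z_i$ are i.i.d. copies of a vector $z$. The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the $z_i$. The parameters $\mu$ and $\sigma$ are fixed, whereas $\beta$ may vary with $n$.

A sample $S$ of fixed or expected size $n$ is selected with inclusion probabilities $\pi_i$. The design may depend on $Z=(z_1,\dots,z_N)$, but not on the errors. The target is $Y=\sum_Uy_i$, and $X=\sum_Ux_i$ is known. Let $\hat Y_{\rm ht}=\sum_Sy_i/\pi_i$ and $\hat X_{\rm ht}=\sum_Sx_i/\pi_i$. Let $\hat\beta_{\rm wls}$ be the slope in the least squares fit of (2.1) with weights $1/\pi_i$. As in Ta et al. (2020), the GREG estimator and its oracle version are

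$$\hat Y_{\rm gr\_wls}=\hat Y_{\rm ht}+\hat\beta_{\rm wls}^T(X-\hat X_{\rm ht}),\qquad \hat Y^*_{\rm gr}=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}).$$

Under the design conditions below, the mean squared error of $\hat Y^*_{\rm gr}$ is $O(N^2/n)$. This order is exact when the $\pi_i$ are bounded away from one. We therefore measure the cost of estimating $\beta$ by

$$R_n=\frac{n}{\sigma^2N^2}\,E\{(\hat Y_{\rm gr\_wls}-\hat Y^*_{\rm gr})^2\mid Z,S\}, \tag{2.2}$$

with $R_n=\infty$ if the WLSE is not unique. If $R_n\to0$ in probability, then the two estimators differ by $o_p(Nn^{-1/2})$, and we call them asymptotically equivalent. Under simple random sampling without replacement (SRSWO), the ratio of their conditional mean squared errors is exactly $1+R_n/(1-n/N)$.

We write $R_n\le n^{c+o_p(1)}$ if $\Pr(R_n\le n^{c+\delta})\to1$ for every $\delta>0$, and similarly for lower bounds and equalities.

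For $\alpha\ge1$ and $a>1$, let $t_a=\operatorname{arccosh}(a^{1/\alpha})$, and define

$$H(t)=\frac1\pi\int_{-\infty}^{\infty}\frac{t\,|\cos\theta|^\alpha}{\theta^2+t^2}\,d\theta\quad(t>0),\qquad H(0)=1,$$

$$\Phi(\kappa)=\max_{0\le t\le t_a}\{2\kappa t+H(t)-2\cosh^\alpha t\},\qquad \kappa^*=\min_{0<t\le t_a}\frac{2\cosh^\alpha t-H(t)}{2t}. \tag{2.3}$$

Then $\Phi\ge-1$, and $\Phi(\kappa)$ has the sign of $\kappa-\kappa^*$.

**Theorem 1.** *Assume model (2.1), $\log N/\log n\to a\in(1,\infty)$, $k/\log n\to\kappa\in[0,\infty)$, and the following conditions.*

(A1) *There are a constant $C$ and a nonrandom sequence $c_n=n^{o(1)}$ such that, with probability tending to one, $n/(CN)\le\pi_i\le c_nn/N$ for all $i\in U$.*

(A2) $\operatorname{var}(\sum_Sf_i\mid Z)\le C\sum_U\pi_if_i^2$ *for all real $f_1,\dots,f_N$.*

(A3) *For a norm $\|\cdot\|$ on $R^d$ and constants $\alpha\ge1$ and $\gamma>0$, the following holds. For every $\delta>0$, there is a constant $C_\delta$ such that, for all $t>0$, $u\in R^d$ and $0<h\le1$,*

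$$\Pr(\|z\|\ge t)\le C_\delta e^{-(1-\delta)t^\alpha},\qquad \Pr(\|z-u\|\le h)\ge C_\delta^{-1}h^\gamma e^{-(1+\delta)\|u\|^\alpha}.$$

*Then the following conclusions hold.*

(a) $R_n\le n^{\Phi(\kappa)+o_p(1)}$. *In particular, if $\kappa<\kappa^*$, then $\hat Y_{\rm gr\_wls}$ is asymptotically equivalent to $\hat Y^*_{\rm gr}$.*

(b) *If $\kappa>\kappa^*$, then $R_n=n^{\Phi(\kappa)+o_p(1)}$, with $\Phi(\kappa)>0$.*

The lower bound in (A1) is the first assumption of Ta et al. (2020). The upper bound permits probabilities proportional to a size variable such as $1+\|z_i\|$. Condition (A2) holds with $C=2$ whenever the joint inclusion probabilities satisfy $\pi_{ij}\le\pi_i\pi_j$, as is seen by separating the positive and negative $f_i$. This covers SRSWO, stratified SRSWO, Poisson sampling, and rejective sampling. Condition (A3) holds if $z$ has a continuous positive density $f$ with $-\log f(u)\sim\|u\|^\alpha$ as $\|u\|\to\infty$. For instance, every nondegenerate normal distribution satisfies it with $\alpha=2$.

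The threshold has a simple explanation. The sample reaches $\|z\|^\alpha\approx\log n$, and the population reaches $a\log n$. A polynomial with unit mean square in the sample can be as large as $n^{1/2}$ at the edge of the sample, and it grows quickly beyond that edge. The GREG weights must nevertheless reproduce its population total. They can remain close to the design weights only while the scarcity of the outlying units outweighs this growth. The worst polynomial depends on a single variable, which is why $d$ and the interactions do not appear in $\kappa^*$.

If $E(y_i^2)$ is bounded, then $\hat Y_{\rm ht}$ has mean squared error $O(N^2/n)$. In case (b), the conditional mean squared error of the GREG estimator is therefore larger than that of $\hat Y_{\rm ht}$ by a power of $n$. This occurs although the model is correct and $p=O\{(\log n)^d\}$.

For $\alpha=2$, we have $H(t)=(1+e^{-2t})/2$, and (2.3) becomes

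$$\kappa^*=\frac{1+u}{2\log u},\qquad u=\min\{u_0,(\sqrt a+\sqrt{a-1})^2\}, \tag{2.4}$$

where $u_0=3.5911\ldots$ solves $u\log u=1+u$. Thus, $\kappa^*$ decreases in $a$ until $a=1.4674\ldots$, and equals $u_0/2=1.7955\ldots$ thereafter. The next result describes what happens on the way to this threshold.

**Theorem 2.** *Assume the conditions of Theorem 1 with $\alpha=2$.*

(a) *Let $\tilde x_i=(1,x_i^T)^T$, $G=E(\tilde x_i\tilde x_i^T)$, and $\hat G=N^{-1}\sum_S\tilde x_i\tilde x_i^T/\pi_i$. If $\kappa>1/2$, then the smallest eigenvalue of $G^{-1}\hat G$ tends to zero in probability.*

(b) *If $\kappa>1$, then with probability tending to one there are no weights $w_i\ge0$ satisfying $\sum_Sw_ix_i=X$.*

(c) *Suppose that the design is SRSWO and the errors are normal. Let $s_e^2$ be the sample variance of the residuals. The normal confidence interval for $Y$ based on $\hat Y_{\rm gr\_wls}$ and the variance estimator $N^2(1-n/N)s_e^2/n$ has asymptotically nominal coverage if $\kappa<\kappa^*$. Its coverage tends to zero if $\kappa>\kappa^*$.*

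For fixed $p$, raking and other calibration estimators are asymptotically equivalent to the GREG estimator (Deville and Särndal (1992)). When $1<\kappa<\kappa^*$, the raking equations have no solution with probability tending to one, whereas the GREG estimator is still efficient. Some of its weights are then necessarily negative.

## 3. Heavier Tails and Large Sampling Fractions

Size variables in business surveys are often modeled as lognormal, which is outside the scope of (A3). The critical degree is then of smaller order.

**Theorem 3.** *Assume model (2.1), (A1)–(A2), and $\log N/\log n\to a\in(1,\infty)$. Let $d=1$ and $x_i=(z_i,\dots,z_i^k)^T$, where $\log z$ is normal with fixed variance $\tau^2>0$. Suppose that $k\tau/(2\log n)^{1/2}\to\kappa\in[0,\infty)$. Then conclusions (a) and (b) of Theorem 1 hold with*

$$\Phi(\kappa)=\max_{1\le u\le\sqrt a}\{1+4\kappa(u-1)-2u^2\},\qquad \kappa^*=\frac{2u_a^2-1}{4(u_a-1)},$$

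*where $u_a=\min(\sqrt a,\,1+2^{-1/2})$.*

The constant in (2.3) diverges as $a$ decreases to one. This limit includes the familiar setting in which $n/N$ converges to a positive constant. Here the population extends only slightly beyond the sample. A polynomial can also vanish at the outermost sampled units at little cost in degree, so that these units do not restrain it. This produces the iterated logarithm in the next result.

**Theorem 4.** *Assume model (2.1) and SRSWO, with $\limsup n/N<1$ and $\log N/\log n\to1$. Let $d=1$. Suppose that $z$ satisfies (A3) and has a density symmetric about zero, and that the hazard rate of $\|z\|$ is asymptotic to $\alpha t^{\alpha-1}$ as $t\to\infty$. Define*

$$k^*=\left[\frac{\alpha(\log n)^3}{8\{\log(N/n)+\log\log n\}}\right]^{1/2},$$

*and suppose that $k/k^*\to\kappa\in[0,\infty)$. Then the following conclusions hold.*

(a) $R_n\le n^{\kappa-1+o_p(1)}$. *In particular, if $\kappa<1$, then $\hat Y_{\rm gr\_wls}$ is asymptotically equivalent to $\hat Y^*_{\rm gr}$.*

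(b) *If $\kappa>1$, then $R_n=n^{\kappa-1+o_p(1)}$.*

## 4. Examples

The theorems also apply to skewed nonnegative variables. Suppose that $z$ has independent gamma components, and that $x$ contains the first $k$ powers of $z^{(1)}$. Let $v^{(j)}=\pm(z^{(j)})^{1/2}$, with independent random signs. Then $v$ satisfies (A3) with $\alpha=2$. The entries of $x$ are monomials of degree at most $2k$ in $v$, and they include the even powers of $v^{(1)}$. Hence, Theorems 1 and 4 apply to $v$, and the critical degree is half of that for normal variables. Table 1 collects the results.

Table 1. Critical degrees. The last column is for one variable under SRSWO, centered in the normal case.

| Base variable | $N=n^{a+o(1)}$, $a\ge a_0$ | $a_0$ | $n/N\to f\in(0,1)$ |
|---|---|---|---|
| Normal | $1.7956\log n$ | $1.4674$ | $\frac12(\log n)^{3/2}(\log\log n)^{-1/2}$ |
| Gamma | $0.8978\log n$ | $1.4674$ | $\frac14(\log n)^{3/2}(\log\log n)^{-1/2}$ |
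| Lognormal ($d=1$) | $(1+\sqrt2)(\log n)^{1/2}/\tau$ | $2.9142$ | not determined |

The first simulation of Ta et al. (2020) uses $n=500$ and $N=10^5$, so that $a\approx1.85$. At these sizes, our formulas give critical degrees of about $11$ for normal variables, $5.6$ for gamma variables, and $6.6$ for a lognormal variable with $\tau=1$. These numbers are leading asymptotic terms, and not finite-sample guarantees.

## 5. Discussion

For polynomial terms of a few unbounded variables, the ratio $p/n$ does not determine the efficiency of the GREG estimator. What matters is the degree, the tail of the base variables, and how far the population extends beyond the sample. The usual residual variance estimator gives no warning of failure, as Theorem 2(c) shows. However, $R_n$ itself is observable. If $w_i$ are the GREG weights, then $R_n=nN^{-2}\sum_S(w_i-\pi_i^{-1})^2$, which can be computed for each degree before the study variable is examined.

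Our results require a correct model and a fixed number of base variables. They do not cover degrees exactly at the threshold, bounded variables, or penalized fits. It would be useful to find the threshold when $d$ is proportional to $\log n$, because the number of interactions is then a power of $n$.

## Supplementary Material

### S1. Reduction to a problem about polynomials

Write $\Lambda=\log n$, and abbreviate "with probability tending to one" as whp. For a function $\varphi$, let

$$P\varphi=E\varphi(z),\qquad P_N\varphi=N^{-1}\sum_U\varphi(z_i),\qquad \hat P\varphi=N^{-1}\sum_S\varphi(z_i)/\pi_i.$$

By replacing the design with SRSWO on the event where the bounds in (A1) fail, we may assume that they always hold. Then (A1)–(A2) give, for a constant $C_1$,

$$E\hat P\varphi=P\varphi,\qquad E(\hat P\varphi-P_N\varphi)^2+E(P_N\varphi-P\varphi)^2\le C_1P\varphi^2/n. \tag{S.1}$$

In particular, $\hat P1=1+O_p(n^{-1/2})$.

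We use two classical inequalities (Borwein and Erdélyi (1995)). By Markov's polynomial inequality, $\max_I|Q'|\le2k^2|I|^{-1}\max_I|Q|$ for a polynomial $Q$ of degree at most $k$ on an interval $I$. By Bernstein's inequality, $\max|T'|\le k\max|T|$ for a trigonometric polynomial $T$ of degree at most $k$.

We also use an elementary tail bound. Let $I_1$ and $I_2$ be continuous on a compact interval $\mathcal W$. If $\Pr(W_n\ge w)\le n^{-I_1(w)+o(1)}$ for each $w\in\mathcal W$, then

$$E\{n^{I_2(W_n)}1(W_n\in\mathcal W)\}\le n^{\max_{\mathcal W}(I_2-I_1)+o(1)}. \tag{S.2}$$

This follows by dividing $\mathcal W$ into finitely many short intervals.

Let $\mathcal P$ be the span of $1$ and the entries of $x(\cdot)$. For $q\in\mathcal P$, define

$$\|q\|_S^2=\hat Pq^2,\qquad L(q)=(P_N-\hat P)\{q-q(0)\},\qquad D=\sup_{q\ne0}\frac{|L(q)|}{\|q\|_S}.$$

The WLSE is unique exactly when $\|\cdot\|_S$ is a norm on $\mathcal P$. Otherwise, we set $D=\infty$.

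**Lemma 1.** *We have $D^2/c_n\le R_n\le CD^2$. Moreover, for any possibly random nonzero $q\in\mathcal P$ with $|q(0)|\le1$,*

$$D\ge\{P_Nq-o_p(1)\}/\|q\|_S-O_p(1). \tag{S.3}$$

*Proof.* We may assume that $\|\cdot\|_S$ is a norm. Choose $g\in\mathcal P$ such that $L(q)=\hat P(gq)$ for all $q\in\mathcal P$. Then $\|g\|_S=D$. Let $\hat e\in\mathcal P$ be the weighted least squares fit to the errors. Because $x(0)=0$, we have $\hat e-\hat e(0)=(\hat\beta_{\rm wls}-\beta)^Tx$. By the normal equations,

$$\hat Y_{\rm gr\_wls}-\hat Y^*_{\rm gr}=NL(\hat e)=\sum_Sg(z_i)\epsilon_i/\pi_i.$$

The same calculation applied to the $y_i$ gives the GREG weights $w_i=\{1+g(z_i)\}/\pi_i$. Thus, $R_n=nN^{-2}\sum_Sg(z_i)^2/\pi_i^2$, and (A1) proves the first claim. The second follows from $L(q)=P_Nq-\hat Pq-q(0)(1-\hat P1)$ and $|\hat Pq|\le\|q\|_S(\hat P1)^{1/2}$. ∎

**Lemma 2.** *Let $B\subset A$ be nonrandom bounded sets, where $B$ contains $0$ and has a nonempty interior. Let $M$ be a nonrandom function. Suppose that, whp, all $z_i$ lie in $A$, and $|q(u)|\le M(u)\|q\|_S$ for all $u\in A$ and $q\in\mathcal P$. Then*

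$$D=O_p\left[\{(p+1)P(M^21_B)/n\}^{1/2}+P(M1_{A\setminus B})+M(0)n^{-1/2}\right].$$

*Proof.* On the stated event, $\|\cdot\|_S$ is a norm. Let $e_1,\dots,e_{p'}$, with $p'\le p+1$, be an orthonormal basis of $\{q1_B:q\in\mathcal P\}$ in $L^2(P)$. By the Cauchy–Schwarz inequality,

$$|(P_N-\hat P)(q1_B)|^2\le\|q\|_S^2\,P(M^21_B)\sum_l\{(P_N-\hat P)e_l\}^2.$$

The sum has expectation at most $C_1(p+1)/n$. The units outside $B$ contribute at most $\|q\|_S(P_N+\hat P)(M1_{A\setminus B})$ to $|L(q)|$, and the second factor has expectation $2P(M1_{A\setminus B})$. The remaining term is at most $M(0)\|q\|_S|1-\hat P1|$. ∎

### S2. Two lemmas on polynomials

The first lemma shows that the sample controls a polynomial in the region that it covers well.

**Lemma 3.** *Assume (A1)–(A3) and $1\le k\le\Lambda^2$. Fix $\eta\in(0,1)$, and let $B=\{u:\|u\|\le r\}$, where $r^\alpha=(1-\eta)\Lambda$. Then, whp, every polynomial $q$ of degree at most $k$ satisfies*

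$$|q(u)|\le n^\eta e^{\|u\|^\alpha/2}\|q\|_S,\qquad u\in B.$$

*Proof.* Let $b=1/(8k^2\Lambda^2)$ and $h=br/2$. Choose an $h$-net of $B$ with at most $(1+2r/h)^d=\Lambda^{O(1)}$ points. For a net point $u$, let $B_u$ be the ball of radius $h$ about $u$. By (A3) with $\delta=\eta/4$, for large $n$,

$$P1_{B_u}\ge n^{-\eta/2}e^{-\|u\|^\alpha}\ge n^{-1+\eta/2}.$$

By (S.1), Chebyshev's inequality and a union bound, $\hat P1_{B_u}\ge P1_{B_u}/2$ for all net points, whp. We work on this event.

Let $u_1$ maximize $|q(u)|e^{-\|u\|^\alpha/2}$ on $B$. The set $K=u_1+\Lambda^{-2}(B-u_1)$ lies in $B$, and $\|u\|^\alpha$ differs from $\|u_1\|^\alpha$ by at most $2\alpha/\Lambda$ on $K$. Hence, $|q|\le2|q(u_1)|$ on $K$ for large $n$. Apply Markov's polynomial inequality on each segment joining $u_1$ to a point of $K$. It gives $|q|\ge|q(u_1)|/2$ on $K'=u_1+b(B-u_1)$.

The set $K'$ is a ball of radius $2h$, so it contains $B_u$ for some net point $u\in K$. Therefore,

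$$\|q\|_S^2\ge q(u_1)^2P1_{B_u}/8\ge q(u_1)^2e^{-\|u_1\|^\alpha}n^{-\eta/2}/9,$$

which proves the lemma. ∎

The second lemma describes growth outside that region. It is a standard type of result in weighted potential theory, and we include a direct proof. Let $\kappa_0=(2\alpha)^{1/2}/\pi$ for $\alpha\ne2$, and $\kappa_0=1/2$ for $\alpha=2$.

**Lemma 4.** (a) *Let $m\ge0$, and let $Q$ be a polynomial of degree at most $k$ such that*

$$|Q(u)|\le e^{m|u|^\alpha/2},\qquad -1\le u\le1. \tag{S.4}$$

*Then $|Q(\pm\cosh t)|\le e^{kt+mH(t)/2}$ for $t\ge0$.*

(b) *Fix $\kappa\ge\kappa_0$, $t>0$ and $\delta>0$. For all large $m$, there is an even polynomial $Q_m$ of degree at most $\kappa m$ that satisfies (S.4), is positive and increasing on $(1,\infty)$, and has*

$$Q_m(\cosh t)\ge\exp[m\{\kappa t+H(t)/2-\delta\}].$$

*Proof.* (a) The function $F(\zeta)=e^{ik\zeta}Q(\cos\zeta)$ is bounded and analytic in the upper half-plane. On the real line, $\log|F(\theta)|\le m|\cos\theta|^\alpha/2$. By subharmonicity, $\log|F(it)|$ is at most the Poisson integral of this bound, which is $mH(t)/2$. Apply the same argument to $Q(-u)$.

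(b) Let $\phi(\theta)=|\cos\theta|^\alpha$ have Fourier series $\sum_{j\ge0}b_j\cos2j\theta$. Its Poisson integral at height $s>0$ is $\phi_s(\theta)=\sum_jb_je^{-2js}\cos2j\theta$, and $H(s)=\phi_s(0)$. Define

$$\Gamma_s(\theta)=\sum_{j\ge1}2jb_je^{-2js}\cos2j\theta=\frac1\pi\int_0^\infty\frac{2\phi_s(\theta)-\phi_s(\theta+v)-\phi_s(\theta-v)}{v^2}\,dv.$$

We have $0\le\phi\le1$, and $\phi(\theta)+\alpha\theta^2/2$ is convex. The second differences of $\phi$, and hence those of $\phi_s$ in the numerator, are therefore at most $\min(2,\alpha v^2)$. This gives $\Gamma_s\le2(2\alpha)^{1/2}/\pi$. For $\alpha=2$, we have $\Gamma_s=e^{-2s}\cos2\theta\le1$. In both cases,

$$d\nu(\theta)=\pi^{-1}\{\kappa-\Gamma_s(\theta)/2\}\,d\theta$$

is a positive measure of mass $\kappa$ on $[0,\pi]$, symmetric about $\pi/2$.

For $y\ge0$, we have the expansion, convergent in $L^2(d\theta)$,

$$\log|\cos(\vartheta+iy)-\cos\theta|=y-\log2-2\sum_{j\ge1}j^{-1}e^{-jy}\cos j\vartheta\cos j\theta.$$

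Integrating it gives

$$V(\vartheta,y):=\int\log|\cos(\vartheta+iy)-\cos\theta|\,d\nu(\theta)=\kappa(y-\log2)+\{\phi_{s+y}(\vartheta)-b_0\}/2.$$

Fix $s$ so small that $|\phi_s-\phi|\le\delta/4$ everywhere. Then also $|H(s+t)-H(t)|\le\delta/4$. Let $J=2\lfloor\kappa m/2\rfloor$, and let $\theta_l$ be the $(l-1/2)/J$ quantile of $\nu/\kappa$. The polynomial $W_m(u)=\prod_{l=1}^J(u-\cos\theta_l)$ is even. The measure placing mass $1/m$ at each $\theta_l$ converges weakly to $\nu$. It follows that

$$m^{-1}\log W_m(\cosh t)\to V(0,t),\qquad m^{-1}\log|W_m(\cos\vartheta)|\le V(\vartheta,0)+o(1),$$

uniformly in $\vartheta$. For the inequality, bound the kernel by the continuous function $\log\max(|\cos\vartheta-\cos\theta|,\delta')$. Its $\nu$-integral decreases to $V(\vartheta,0)$ as $\delta'\downarrow0$, uniformly by Dini's theorem. Thus, $Q_m=W_m\exp\{m(\kappa\log2+b_0/2-\delta/2)\}$ has the required properties. ∎

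### S3. Proofs of Theorems 1 and 2

By (A3) and integration of the tail probability, for $m=O(\Lambda)$ and any random variable $W$ with $0\le W\le\|z\|$,

$$E\{e^{W^\alpha}1(W^\alpha\le m)\}\le n^{o(1)}. \tag{S.5}$$

*Proof of Theorem 1(a).* Take $\eta$, $r$ and $B$ as in Lemma 3, and put $m=r^\alpha$. The set $A=\{u:\|u\|^\alpha\le(a+\eta)\Lambda\}$ contains all $z_i$ whp, by (A3) and a union bound. Apply Lemma 4(a) to the restriction of $q$ to each line through the origin. Together with Lemma 3, this verifies the hypothesis of Lemma 2, with

$$M(u)=\begin{cases}n^\eta e^{\|u\|^\alpha/2},&u\in B,\\ n^\eta e^{kt+mH(t)/2},&\|u\|=r\cosh t,\ t>0.\end{cases}$$

Here $p=n^{o(1)}$, $M(0)=n^\eta$, and $P(M^21_B)\le n^{2\eta+o(1)}$ by (S.5). By (A3) and (S.2), $P(M1_{A\setminus B})\le n^{\psi_\eta+o(1)}$, where

$$\psi_\eta=\eta+\max_t\,[\kappa t+(1-\eta)\{H(t)/2-\cosh^\alpha t\}].$$

The maximum is over $t\ge0$ with $\cosh^\alpha t\le(a+\eta)/(1-\eta)$. As $\eta\downarrow0$, we have $\psi_\eta\to\Phi(\kappa)/2\ge-1/2$. Lemmas 1 and 2 complete the proof. ∎

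*Proof of Theorem 1(b).* Because $H\le1$ and $\cosh^\alpha t\ge1+\alpha t^2/2$, we have $\kappa^*\ge\alpha^{1/2}>\kappa_0$. Let $\ell(u)$ be the positive multiple of $u^{(1)}$ with $\max_{\|u\|\le1}\ell(u)=1$, and let $u_*$ attain this maximum.

Fix $t\in(0,t_a)$ with $2\kappa t+H(t)-2\cosh^\alpha t>0$. Take $\eta>0$ so small that $(1+\eta)\cosh^\alpha t<a$ and $\kappa'=\kappa/(1+2\eta)\ge\kappa_0$. Put $m=(1+\eta)\Lambda$ and $r=m^{1/\alpha}$. With $Q_m$ from Lemma 4(b) for $\kappa'$, define

$$q(u)=Q_m\{\ell(u)/r\},\qquad B=\{|\ell|\le r\},\qquad F=\{\ell\ge r\cosh t\}.$$

For large $n$, we have $q\in\mathcal P$ and $|q(0)|\le1$. The expected number of sampled units outside $B$ is at most $c_nn\Pr(\|z\|>r)\to0$. By (S.4) and (S.5), $P(q^21_B)\le n^{o(1)}$. Therefore,

$$S\subset\{i:z_i\in B\}\ \text{whp},\qquad \|q\|_S\le n^{o_p(1)},\qquad P_N(q^21_B)\le n^{o_p(1)}. \tag{S.6}$$

The set $F$ contains the unit ball about $(r\cosh t+1)u_*$. Hence, (A3) gives

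$$P1_F\ge\exp\{-(1+o(1))m\cosh^\alpha t\},\qquad P_N1_F\ge P1_F/2\ \text{ whp}, \tag{S.7}$$

where the second statement holds because $NP1_F\to\infty$. Since $q>0$ outside $B$,

$$P_Nq\ge Q_m(\cosh t)P_N1_F-P_N(|q|1_B).$$

The last term is at most $n^{o_p(1)}$. For small $\eta$ and $\delta$, the first term on the right is at least a positive power of $n$, and (S.3) yields

$$D\ge n^{(1+\eta)\{\kappa't+H(t)/2-\cosh^\alpha t-\delta\}-o_p(1)}.$$

Let $\eta,\delta\downarrow0$, take the supremum over $t$, and apply Lemma 1. Part (a) gives the matching upper bound. ∎

*Proof of Theorem 2.* We use the preceding construction with $\alpha=2$. Statements (S.6) and (S.7) require only $\kappa'\ge1/2$ and $(1+\eta)\cosh^2t<a$. Because $H(t)-\cosh^2t=-\sinh(2t)/2$,

$$Q_m(\cosh t)^2P1_F\ge\exp[m\{2\kappa't-\sinh(2t)/2-2\delta-o(1)\}]. \tag{S.8}$$

If $\kappa'>1/2$, the right side is a positive power of $n$ for suitably small $t$ and $\delta$.

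For (a), take $\kappa'=\kappa/(1+2\eta)>1/2$. Then $\|q\|_S^2/Pq^2\to0$ in probability, by (S.6) and (S.8).

For (b), take $\kappa'=\kappa/(2+4\eta)>1/2$, and let $\tilde q=v^2(v^2-1)Q_m(v)^2$, where $v=\ell(u)/r$. This is an even polynomial in $u^{(1)}$, with no constant term and with degree at most $k$ for large $n$. It is nonpositive on $B$, and hence on the sample, whp. On the other hand, by (S.6)–(S.8),

$$P_N\tilde q\ge\sinh^2(t)\,Q_m(\cosh t)^2P_N1_F-P_N(q^21_B)>0\quad\text{whp}.$$

Nonnegative calibration weights would give the contradiction $NP_N\tilde q=\sum_Sw_i\tilde q(z_i)\le0$.

For (c), given $Z$ and $S$, the error $\hat Y_{\rm gr\_wls}-Y$ is normal with mean zero and variance $\sigma^2(N^2/n)(1-n/N+R_n)$. Also, $(n-1)s_e^2/\sigma^2$ is chi-squared with $n-p-1$ degrees of freedom, so $s_e^2\to\sigma^2$ in probability. Now apply Theorem 1. ∎

### S4. Proof of Theorem 3

Rescaling $z$ changes neither $\mathcal P$ nor $L$. We may therefore assume that $v=\tau^{-1}\log z$ is standard normal. Put $\omega=(2\Lambda)^{1/2}$, so that $\Pr(v\ge u\omega)=n^{-u^2+o(1)}$ for $u>0$.

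*Upper bound.* Fix $\eta\in(0,1)$, and let $u_1=(1-\eta)^{1/2}$ and $j_1=\lceil u_1\omega\rceil$. For $j=0,\dots,j_1$, divide $I_j=[e^{\tau(j-1)},e^{\tau j}]$ into $8k^2$ equal cells. Each cell has probability at least $ck^{-2}e^{-j^2/2}\ge n^{-1+\eta/2}$, for a constant $c>0$ and large $n$. By (S.1), whp every cell has $\hat P$-measure at least half of its probability.

By Markov's polynomial inequality, $|q|\ge\max_{I_j}|q|/2$ on at least one cell of $I_j$. Thus, $\max_{I_j}|q|\le C_2ke^{j^2/4}\|q\|_S$. Lemma 4(a) with $m=0$ then gives, for all $z\ge0$,

$$|q(z)|\le C_2ke^{j^2/4}\{C_3\max(1,ze^{-\tau j})\}^k\|q\|_S.$$

Here $C_2$ and $C_3$ depend only on $\tau$, and $kC_3^k=n^{o(1)}$.

Let $B=[0,e^{\tau u_1\omega}]$ and $A=[0,e^{\tau(a+\eta)^{1/2}\omega}]$. The set $A$ contains all $z_i$ whp. Write $v_+=\max(v,0)$. On $B$, take $j=\lceil v_+\rceil$, which gives $M=n^{o(1)}e^{v_+^2/4}$ and $P(M^21_B)\le n^{o(1)}$. On $A\setminus B$, take $j=j_1$, which gives

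$$M=n^{u_1^2/2+2\kappa(u-u_1)+o(1)}\qquad\text{at } v=u\omega.$$

Apply Lemma 2 and (S.2), and let $\eta\downarrow0$. This proves (a).

*Lower bound.* Let $\kappa>\kappa^*$, and take a small $\eta>0$. Put $u_2=(1+\eta)^{1/2}$ and $v_2=u_2\omega$. By (A1), all sampled units have $v\le v_2$ whp. Let

$$q(z)=\exp\{v_2^2/4+k\tau(v-v_2)\},$$

which is a multiple of $z^k$. Because $\kappa^*>1$, we have $k\tau\ge v_2/2$ for large $n$. Hence, $q\le e^{v_+^2/4}$ for $v\le v_2$, and $\|q\|_S\le n^{o_p(1)}$.

For $u_2<u<\sqrt a$, the population contains, whp, a fraction $n^{-u^2+o(1)}$ of units with $v\ge u\omega$. Therefore,

$$P_Nq\ge n^{u_2^2/2+2\kappa(u-u_2)-u^2-o_p(1)}.$$

Apply Lemma 1, let $\eta\downarrow0$, and maximize over $u$. This proves (b). ∎

### S5. Proof of Theorem 4

Rescale $z$ so that $\|z\|=|z|$. Put $\rho=\log(N/n)+\log\Lambda$. Then $\rho=o(\Lambda)$ and $k^*/\Lambda\to\infty$. Define $\xi(s)$ by $\Pr\{|z|>\xi(s)\}=e^{-s}$. The hazard condition gives $\xi(s)\sim s^{1/\alpha}$ and $(\log\xi)'(s)\sim1/(\alpha s)$. Consequently, if $s\sim\Lambda$ and $b>0$ is fixed,

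$$k^*\operatorname{arccosh}\{\xi(s+b\rho)/\xi(s)\}\sim k^*\{2b\rho/(\alpha\Lambda)\}^{1/2}=b^{1/2}\Lambda/2. \tag{S.9}$$

Under SRSWO, the sampled and nonsampled $z_i$ form two independent i.i.d. samples.

*Upper bound.* Fix $\eta\in(0,1/2)$. Let $s_1=\Lambda-\log\Lambda-\eta\rho$ and $r_1=\xi(s_1)$. Divide $[-r_1,r_1]$ into $\lceil4(\Lambda\log\Lambda)^2\rceil$ equal cells.

On $r_1/4\le|z|\le r_1$, the hazard condition shows that the density is at least $c\Lambda e^{-s_1}/r_1$. Because $ne^{-s_1}\ge\Lambda^{1+\eta}$, a cell in this region has expected sample count at least $c'\Lambda^\eta/(\log\Lambda)^2$. Every other cell has expected count at least $n^{1/4}$, by (A3). Thus, whp no cell is empty. On this event, every subinterval of $[-r_1,r_1]$ of length $r_1/(\Lambda\log\Lambda)^2$ contains a sampled value.

Let $K=\lceil(\kappa+1)k^*\rceil$, $J=\lfloor\Lambda/(\log\Lambda)^2\rfloor$, and $\delta=J/K\to0$. For a nonzero $q\in\mathcal P$, put

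$$\bar q=\max_{|u|\le r_1}|q(u)|,\qquad T(\theta)=q(r_1\cos\theta)\sin^J\theta.$$

The degree of $T$ is at most $2K$. By Lemma 4(a) with $m=0$, and because $\operatorname{arccosh}(1/\cos\delta)\le2\delta$,

$$\bar q\le e^{2J}\max_{\delta\le\theta\le\pi-\delta}|q(r_1\cos\theta)|.$$

Since $\sin\theta\ge\delta/2$ on this range, $\max|T|\ge\bar q(\delta/15)^J$. A maximizer $\theta_0\in[0,\pi]$ of $|T|$ therefore satisfies $\sin\theta_0\ge\delta/15$.

By Bernstein's inequality, $|T|\ge\max|T|/2$ on the interval $|\theta-\theta_0|\le1/(4K)$. On this interval, $\sin\theta\ge\delta/16$ for large $n$. Its image under $r_1\cos\theta$ thus has length at least $r_1J/(32K^2)$. This exceeds $r_1/(\Lambda\log\Lambda)^2$, because $K^2=O(\Lambda^3/\rho)$. The image therefore contains a sampled value, and

$$\bar q\le2(15/\delta)^J\max_S|q(z_i)|\le n^{1/2+o(1)}\|q\|_S.$$

Let $A=\{u:|u|\le\xi(\log N+\eta\rho)\}$, which contains all $z_i$ whp. Note that $\log N+\eta\rho=s_1+(1+2\eta)\rho$. By Lemma 4(a) and (S.9), on $A$,

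$$|q|\le n^{1/2+\kappa(1+2\eta)^{1/2}/2+o(1)}\|q\|_S.$$

In Lemma 2, use the set $B$ and the bound from Lemma 3, and use the last display on $A\setminus B$. Because $\Pr(z\notin B)\le n^{-1+\eta+o(1)}$, we obtain

$$D\le n^{-1/2+\eta+\kappa(1+2\eta)^{1/2}/2+o_p(1)}.$$

Letting $\eta\downarrow0$ proves (a).

*Lower bound.* Let $\kappa>1$, and take a small $\eta>0$. Put $s_2=\Lambda-(1-\eta)\log\Lambda$, $r=\xi(s_2)$, and $m=r^\alpha\sim\Lambda$. Write $u=z/r$ and $u_i=z_i/r$, and let $O=\{i\in S:|u_i|>1\}$. Whp, $|O|\le2\Lambda^{1-\eta}$ and $\max_S|u_i|\le2$.

Let $z_*$ be the nonsampled value of largest modulus, and put $u_*=z_*/r$. Write $|z_*|=\xi(s_*)$. The variables $\xi^{-1}(|z_i|)$ are standard exponential, so $s_*=\log N+O_p(1)$. In particular, $s_*\ge s_2+(1-2\eta)\rho$ whp.

Given $s_*$, the probability that some sampled $\xi^{-1}(|z_i|)$ lies within $1/\Lambda$ of $s_*$ is at most $2ne^{1-s_*}/\Lambda=o_p(1)$. Since $(\log\xi)'(s)\sim1/(\alpha\Lambda)$ near $s_*$, it follows that $|u_*^2-u_i^2|\ge\Lambda^{-3}$ for all $i\in O$, whp.

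Let $j=\lceil\alpha m/4\rceil$ and $J'=\lfloor(1-\eta)k/2\rfloor$. With $T_{J'}$ the Chebyshev polynomial of degree $J'$, define

$$q(z)=e^{m/2}u^{2j}\,T_{J'}(u)^2\prod_{i\in O}\left(\frac{u^2-u_i^2}{4}\right)^2.$$

This polynomial is even and nonnegative, and $q(0)=0$. Its degree is at most $(1-\eta)k+O(\Lambda)\le k$, whp. It vanishes at the units in $O$. For $|u|\le1$, the inequality $1+\log w\le w$ gives

$$q(z)\le e^{m/2}|u|^{\alpha m/2}\le e^{|z|^\alpha/2}.$$

Hence, $\|q\|_S\le n^{o_p(1)}$ by (S.5).

At $z_*$, the product over $O$ is at least $\exp\{-O(\Lambda^{1-\eta}\log\Lambda)\}=n^{-o(1)}$. Using $T_{J'}(\cosh t)^2\ge e^{2J't}/4$ and (S.9), we obtain

$$P_Nq\ge q(z_*)/N\ge n^{-1/2+\kappa(1-\eta)(1-2\eta)^{1/2}/2-o_p(1)}.$$

The exponent is positive for small $\eta$. Apply Lemma 1 and let $\eta\downarrow0$ to prove (b). ∎
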